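\documentclass[abstract=true]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist[enumerate]{label=\upshape(\roman*)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cons}{\mathrm{cons}}
\newcommand{\Gto}{\xrightarrow{\ \Gamma\ }}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Continuum Limit of Lipschitz Learning on Arbitrary Compact Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

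\begin{document}
\maketitle

\begin{abstract}
Lipschitz learning propagates labels over a graph by minimizing the largest weighted difference along an edge. Roith and Bungert proved that this energy $\Gamma$-converges to the supremum norm of the gradient. Their theorem concerns scalar labels on domains whose geodesic and Euclidean distances agree asymptotically at small scales, which rules out even non-convex polygons.

We determine the $\Gamma$-limit without any regularity assumption: for scalar labels on every compact metric space, and for vector-valued labels on every compact subset of a Hilbert space. The limit is the maximum of the intrinsic Lipschitz constant and a constant generated by the labels. We bound this constant sharply. We also give necessary and sufficient conditions for its absence, for compactness, and for the limit to be the supremum norm of the gradient. In particular, the known limit persists for finitely many labels on every domain with continuous boundary, but fails for affine labels on an L-shaped domain. Finally, the vector-valued theorem characterizes Hilbert spaces among Banach spaces of dimension at least three.

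\medskip\noindent
\textbf{Keywords:} Lipschitz learning, continuum limit, Gamma-convergence, intrinsic distance, metric spaces, vector-valued labels

\smallskip\noindent
\textbf{AMS Subject Classification:} 49J45, 35R02, 46C15, 68T05
\end{abstract}

\tableofcontents

\section{Introduction}

In semi-supervised learning a small part $\cO$ of a data set $V$ carries labels $g$, and the task is to label the rest. Graph-based methods join similar points by edges with weights $w(x,y)$ and select an extension of $g$ that varies little along edges. Measuring the variation in an $\ell^p$ sense gives $p$-Laplacian learning, which loses track of finitely many labels in the large data limit unless $p$ exceeds the dimension \cite{ST}. This restriction disappears for $p=\infty$, that is, for the Lipschitz learning problem \cite{KRSS}
\begin{equation}\label{eq:LL}
\min_{u}\ \max_{x,y\in V} w(x,y)\,\|u(x)-u(y)\|\quad\text{subject to }u=g\text{ on }\cO .
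\end{equation}

The variational continuum limit of \eqref{eq:LL} was found by Roith and Bungert \cite{RB}. They consider scalar labels and data filling a bounded domain $\Omega\subset\R^D$ whose geodesic distance $d_\Omega$ satisfies
\begin{equation}\label{eq:RB}
\lim_{\delta\downarrow0}\ \sup\left\{\frac{d_\Omega(x,y)}{|x-y|}: x,y\in\Omega,\ 0<|x-y|<\delta\right\}\le1 .
\end{equation}
The assumption is needed because edges may cut across the complement of $\Omega$. Near a re-entrant corner such an edge can see a difference quotient larger than the gradient, and a single edge can determine the energy. The extension to metric measure spaces and manifolds is proposed as future work in \cite[Sec.~6]{RB}.

The goal of this paper is to find the limit when the data fill an arbitrary compact set, and to allow the vector-valued labels that occur in multi-class problems. It turns out that away from the labels all shortcuts can be neutralized by a uniformly small change of the function. Where labels accumulate this may be impossible, and the shortcuts then leave a constant in the limit functional.

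\subsection{Assumptions and Main Results}

Let $(K,\rho)$ be a non-empty compact metric space and let $Y=(\R^N,\|\cdot\|)$ carry an arbitrary norm. Except in Theorem~\ref{thm:hilbert} we assume:
\begin{itemize}
\item[(A)] either $N=1$, or $K$ is a subset of a real Hilbert space $H$ and $\rho(x,y)=|x-y|$.
\end{itemize}
The kernel $\eta:[0,\infty)\to[0,\infty)$ is required to satisfy:
\begin{itemize}
\item[(K1)] $\eta$ is non-increasing and $\eta(t)>0$ for some $t>0$,
\item[(K2)] $t\eta(t)\to0$ as $t\to\infty$.
\end{itemize}
Gaussian kernels are thus included. We put $\sigma:=\sup_{t>0}t\eta(t)\in(0,\infty)$.

The vertex sets are non-empty finite sets $K_n\subset K$. Let $p_n:K\to K_n$ be the closest point projection, with ties broken by an ordering of $K_n$ so that $p_n$ is Borel. The length scales $s_n>0$ satisfy
\begin{equation}\label{eq:scaling}
s_n\to0,\qquad r_n:=\max_{x\in K}\rho(x,p_n(x))=o(s_n).
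\end{equation}
The continuum labels are a map $g\in C(\cO;Y)$ on a non-empty closed set $\cO\subset K$. The discrete labels are maps $g_n:\cO_n\to Y$ on non-empty sets $\cO_n\subset K_n$. We compare them through
\begin{align*}
e_n^+&:=\max_{x\in\cO_n}\min_{z\in\cO}\big(\rho(x,z)+\|g_n(x)-g(z)\|\big),\\
e_n^-&:=\max_{z\in\cO}\min_{x\in\cO_n}\big(\rho(x,z)+\|g_n(x)-g(z)\|\big).
\end{align*}
A \emph{discretization} is a sequence $(K_n,s_n,\cO_n,g_n)$ with \eqref{eq:scaling} and $e_n^\pm\to0$. Unless stated otherwise, an arbitrary discretization is fixed.

All functionals are defined on the space $B(K;Y)$ of bounded maps with the supremum norm. The discrete energy is
\[
E_n(u):=\frac1{s_n}\max_{x,y\in K_n}\eta\Big(\frac{\rho(x,y)}{s_n}\Big)\|u(x)-u(y)\|\qquad\text{if }u=u\circ p_n,
\]
and $E_n(u):=\infty$ otherwise. The \emph{intrinsic distance} $d(x,y)\in[0,\infty]$ is the infimum of the lengths of curves in $K$ from $x$ to $y$. With the convention $\sup\emptyset=0$, the continuum energy is
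\[
\cE(u):=\sup\left\{\frac{\|u(x)-u(y)\|}{d(x,y)}:0<d(x,y)<\infty\right\}\qquad\text{if }u\in C(K;Y),
\]
and $\cE(u):=\infty$ otherwise. Continuity always refers to $\rho$. The constrained functionals $E_{n,\cons}$ and $\cE_\cons$ agree with $E_n$ and $\cE$ if $u=g_n$ on $\cO_n$, respectively $u=g$ on $\cO$, and are infinite otherwise. Their optimal values are
\[
\Lambda_n:=\min E_{n,\cons}\in[0,\infty),\qquad m:=\inf\cE_\cons\in[0,\infty].
\]
The minimum exists because a seminorm attains its infimum on a finite-dimensional affine space.

Two local quantities will matter. For a map $v$ on a closed set $A\subset K$ we define the \emph{local Lipschitz constant}
\[
\ell(v):=\lim_{\delta\downarrow0}\ \sup\left\{\frac{\|v(x)-v(y)\|}{\rho(x,y)}:x,y\in A,\ 0<\rho(x,y)<\delta\right\}.
\]
Moreover, $\lambda(g)\in[0,\infty]$ is the infimum of all $L$ with the following property: every $z\in\cO$ has an open neighbourhood $U\subset K$ and a map $U\to Y$ which is $L$-Lipschitz for $\rho$ and equals $g$ on $\cO\cap U$. If $\cO$ is finite, then $\lambda(g)=0$.

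\paragraph{Main results}
The first theorem identifies the limit. Since $(\Lambda_n)$ has convergent subsequences in $[0,\infty]$, it describes all subsequential $\Gamma$-limits.

\begin{theorem}[$\Gamma$-convergence]\label{thm:gamma}\leavevmode
\begin{enumerate}
\item $E_n\Gto\sigma\cE$.
\item If $\Lambda_n\to\Lambda\in[0,\infty]$, then $E_{n,\cons}\Gto\max\{\sigma\cE_\cons,\Lambda\}$.
\item $E_{n,\cons}\Gto\sigma\cE_\cons$ if and only if $\limsup_n\Lambda_n\le\sigma m$.
\end{enumerate}
\end{theorem}

The second theorem controls $\Lambda$ in terms of continuum data.

\begin{theorem}[The label constant]\label{thm:constant}\leavevmode
\begin{enumerate}
\item If $e_n^-=o(s_n)$, then $\liminf_n\Lambda_n\ge\sigma m$.
\item If $e_n^+=o(s_n)$, then $\limsup_n\Lambda_n\le\sigma\max\{m,\lambda(g)\}$.
\item Let the norm of $Y$ be Euclidean, which is automatic for $N=1$. Then $\lambda(g)=\ell(g)$, and there is a discretization with $e_n^+=0$ and $e_n^-=o(s_n)$ such that $\Lambda_n\to\sigma\max\{m,\ell(g)\}$.
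\end{enumerate}
Hence, for Euclidean $Y$, one has $E_{n,\cons}\Gto\sigma\cE_\cons$ for all discretizations with $e_n^+=o(s_n)$ if and only if $\ell(g)\le m$.
\end{theorem}

Note that $e_n^+=0$ whenever $\cO_n\subset\cO$ and $g_n=g|_{\cO_n}$, however slowly $\cO_n$ fills $\cO$. Compactness is governed by the condition
\begin{equation}\label{eq:C}
\omega(\delta):=\sup\{d(x,y):x,y\in K,\ \rho(x,y)\le\delta\}\longrightarrow0\quad\text{as }\delta\downarrow0 .
\end{equation}

\begin{theorem}[Compactness and minimizers]\label{thm:compact}\leavevmode
\begin{enumerate}
\item Condition \eqref{eq:C} holds if and only if every bounded sequence $(u_n)$ with $\sup_nE_n(u_n)<\infty$ is relatively compact.
\item Let $K$ be connected and satisfy \eqref{eq:C}. Then $\liminf_n\Lambda_n\ge\sigma m$. If $\Lambda_n\to\Lambda<\infty$, then all sequences with $E_{n,\cons}(u_n)-\Lambda_n\to0$ are relatively compact, and the cluster points of such sequences are exactly the elements of
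\[
M_\Lambda:=\{u:\sigma\cE_\cons(u)\le\Lambda\}.
\]
For $N=1$ one also has $\argmin E_{n,\cons}\to M_\Lambda$ in the Hausdorff distance.
\item If $K$ is as in \textup{(ii)}, $e_n^+=o(s_n)$ and $\lambda(g)\le m<\infty$, then $\Lambda_n\to\sigma m$ and $M_{\sigma m}=\argmin\cE_\cons$.
\end{enumerate}
\end{theorem}

For a bounded domain $\Omega\subset\R^D$ let $\cF(u):=\esssup_\Omega\|Du\|$ if $u\in W^{1,\infty}(\Omega;Y)$, and $\cF(u):=\infty$ on the rest of $L^\infty(\Omega;Y)$. Here $\|Du\|$ is the operator norm. We regard $C(\overline\Omega;Y)$ as a subspace of $L^\infty(\Omega;Y)$, outside of which $\cE=\infty$. Recall that $d_\Omega$ is defined with curves in $\Omega$, whereas $d$ uses curves in $K=\overline\Omega$.

\begin{theorem}[Euclidean domains]\label{thm:domains}
Let $\Omega\subset\R^D$ be any bounded domain and $K=\overline\Omega$.
\begin{enumerate}
\item Theorems~\ref{thm:gamma}--\ref{thm:compact} hold with $L^\infty(\Omega;Y)$ in place of $B(K;Y)$.
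\item $\cE=\cF$ if and only if \eqref{eq:C} holds and $d=d_\Omega$ on $\Omega\times\Omega$.
\item This is the case if $\Omega$ satisfies \eqref{eq:RB}. It is also the case if $\Omega$ has continuous boundary, i.e., if near each boundary point it is a rotated subgraph of a continuous function.
\end{enumerate}
\end{theorem}

For finite $\cO$, the conclusions of \cite{RB} therefore hold on all Lipschitz domains, and also in the presence of inward or outward cusps. Our last result shows that the Hilbert space in (A) cannot be replaced by any other Banach space of dimension at least three.

\begin{theorem}[Necessity of the Hilbert structure]\label{thm:hilbert}
Let $X$ be a real Banach space with $\dim X\ge3$ whose norm is not induced by an inner product. Then there are a compact set $K\subset X$ and a two-dimensional normed space $Y$ such that $E_n\Gto\sigma\cE$ fails for every choice of $(K_n,s_n)$ with \eqref{eq:scaling}.
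\end{theorem}

\subsection{Related Work}

The use of $\Gamma$-convergence for energies on point clouds was developed in \cite{GS} and applied to $p$-Laplacian learning in \cite{ST}. For $p=\infty$ the closest result to ours is the following.

\begin{theorem}[{\cite{RB}}]\label{thm:RB}
Let $N=1$ and $K=\overline\Omega$ for a bounded domain with \eqref{eq:RB}. Let $\eta$ be non-increasing, compactly supported, and positive and continuous at $0$. Let $g$ and $g_n$ be restrictions of one Lipschitz function on $\overline\Omega$, and let the Hausdorff distance of $\cO_n$ and $\cO$ be $o(s_n)$. Under \eqref{eq:scaling}, $E_{n,\cons}$ $\Gamma$-converges in $L^\infty(\Omega)$ to $\sigma\cF$ with the constraint $u=g$ on $\cO$. The minimal values converge, and almost minimizers are relatively compact and accumulate only at minimizers.
\end{theorem}

Theorem~\ref{thm:RB} is a special case of our results, and \eqref{eq:RB} is exactly the condition under which its conclusion holds for all labels; see Remark~\ref{rem:RB}. On any other domain the limit has to be modified.

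A second line of work concerns the graph infinity Laplace equation, whose solution is one particular minimizer of \eqref{eq:LL}. Convergence was proved by Le Gruyer \cite{LG} for unweighted graphs and by Calder \cite{Cal} on the torus. Bungert, Calder and Roith \cite{BCR1} obtained rates for general label sets under a quantitative form of \eqref{eq:RB}. In \cite{BCR2} they reached the connectivity scale for random points in general open sets, with labels prescribed along the entire boundary. These papers treat scalar labels and do not identify the $\Gamma$-limit beyond \eqref{eq:RB}. Conversely, we keep the scaling \eqref{eq:scaling} and prove no rates.

Several of our tools have known origins. The relation between supremal functionals and intrinsic distances is studied in \cite{GPP,GP}. Estimating graph functions along curves, as in Lemma~\ref{lem:discrete}, follows \cite{RB,BCR1}. Lemma~\ref{lem:scalar} combines the discrete path method of Eriksson-Bique \cite{EB} with mollification on a neighbourhood as in \cite{FLW}. Frerick, Loosveldt and Wengenroth \cite{FLW} also use the Hahn--Banach theorem to approximate $C^1$ functions on compact sets. Proposition~\ref{prop:vector} relies on the tangential gradient with respect to a measure, due to Bouchitt\'e, Buttazzo and Seppecher \cite{BBS} and Zhikov \cite{Zh}. For scalar functions, extension results related to Lemma~\ref{lem:exact} and to the proof of Theorem~\ref{thm:constant}(ii) were obtained by Matou\v{s}kov\'a \cite{Mat} and by Di Marino, Gigli and Pratelli \cite{DGP}, respectively. Theorem~\ref{thm:hilbert} is reduced to a theorem of Kakutani \cite{Kak}.

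\subsection{Outline}

Section~\ref{sec:background} collects standard facts and a gluing lemma. In Section~\ref{sec:gamma} we first prove an approximation theorem in the continuum and then deduce Theorems~\ref{thm:gamma} and~\ref{thm:constant}. That section ends with the proof of Theorem~\ref{thm:hilbert}. Theorem~\ref{thm:compact} is proved in Section~\ref{sec:compact} and Theorem~\ref{thm:domains} in Section~\ref{sec:domains}.

\section{Mathematical Background}\label{sec:background}

\subsection{$\Gamma$-Convergence and Lipschitz Maps}

Functionals $F_n$ on a metric space $\Gamma$-converge to $F$ if two conditions hold \cite{Bra}. The \emph{liminf inequality} asks that $\liminf_nF_n(u_n)\ge F(u)$ whenever $u_n\to u$. The \emph{limsup inequality} asks that every $u$ has a recovery sequence, i.e., $u_n\to u$ with $\limsup_nF_n(u_n)\le F(u)$. A subsequence of a discretization is again a discretization, so all our statements may be applied along subsequences.

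We have $d\ge\rho$, and $d$ is lower semicontinuous on $K\times K$ by the Arzel\`a--Ascoli theorem. The functional $\cE$ is lower semicontinuous under uniform convergence. A map $v:K\to Y$ with $\ell(v)<\infty$ is bounded and hence Lipschitz. Subdividing curves shows that
\begin{equation}\label{eq:El}
\cE(v)\le\ell(v).
\end{equation}
We also use two classical extension theorems \cite[Ch.~1]{BL}. A Lipschitz map on a subset extends to the whole space with the same constant if it is real-valued (McShane), or if both spaces are Hilbert spaces (Kirszbraun).

\subsection{A Gluing Map}

Scalar Lipschitz functions can be glued by taking maxima and minima. For vector-valued maps we use the familiar logarithmic cut-off instead. Put $a(\eps):=\eps e^{-2/\eps}$, which defines an increasing bijection of $(0,\infty)$.

\begin{lemma}\label{lem:glue}
For every $\eps>0$ there is $G_\eps:Y\times Y\to Y$ such that
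\begin{enumerate}
\item $\|G_\eps(y,z)-y\|\le\eps$,
\item $G_\eps(y,z)=z$ if $\|z-y\|\le a(\eps)$,
\item $\|G_\eps(y,z)-G_\eps(y',z')\|\le(1+\eps)\max\{\|y-y'\|,\|z-z'\|\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi(t):=\min\{1,\frac\eps2\log_+(\eps/t)\}$ with $\psi(0):=1$, and set
\[
G_\eps(y,z):=y+\psi(\|z-y\|)(z-y).
\]
Since $\psi=1$ on $[0,a(\eps)]$ and $\psi=0$ on $[\eps,\infty)$, we get (i) and (ii). For (iii) we may assume $t':=\|z'-y'\|\le t:=\|z-y\|$. Then
\[
G_\eps(y,z)-G_\eps(y',z')=(1-\psi(t))(y-y')+\psi(t)(z-z')+(\psi(t)-\psi(t'))(z'-y').
\]
The first two terms form a convex combination. The third vanishes if $t'=0$, and otherwise its norm is at most
\[
\tfrac\eps2\,t'\log(t/t')\le\tfrac\eps2(t-t')\le\tfrac\eps2\big(\|y-y'\|+\|z-z'\|\big).\qedhere
\]
\end{proof}

\section{$\Gamma$-Convergence on Compact Sets}\label{sec:gamma}

\subsection{From Local to Intrinsic Lipschitz Constants}

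Restricting a map $u$ to the graph gives an energy controlled by $\ell(u)$, which may be much larger than $\cE(u)$. We show that this gap is closed by uniformly small perturbations.

If $K\subset H$, we replace $H$ by the closed span of $K$, which is separable. Let $\cS$ be the algebra of differentiable functions $\varphi:H\to\R$ such that $\varphi$ and $\nabla\varphi$ are bounded and Lipschitz. Its restrictions to $K$ are dense in $C(K)$ by the Stone--Weierstrass theorem. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\ell(\varphi|_K)\le\max_{x\in K}\|D\varphi(x)\|\qquad\text{for }\varphi\in\cS^N,
\end{equation}
where $\|D\varphi(x)\|$ is the operator norm from $H$ to $Y$.

\begin{lemma}[Scalar approximation]\label{lem:scalar}
Let $A\subset K$ be closed and non-empty. Let $f\in C(A)$ satisfy $|f|\le M$ and $|f(x)-f(y)|\le d(x,y)$ for $x,y\in A$. For every $\eps>0$ there is $\varphi:K\to[-M,M]$ with $\ell(\varphi)\le1$ and $|\varphi-f|\le\eps$ on $A$. If $K\subset H$, one can take $\varphi\in\cS$ with $|\nabla\varphi|\le1$ on $K$.
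\end{lemma}

\begin{proof}
For $\delta>0$ let $U_\delta:=\{x\in H:\dist(x,K)<\delta\}$ if $K\subset H$, and $U_\delta:=K$ otherwise. Let $d_\delta(x,y)$ be the infimum of $\sum_i\rho(z_i,z_{i+1})$ over all finite chains in $U_\delta$ from $y$ to $x$ whose steps have length at most $\delta$. Define
\[
f_\delta(x):=\min\Big\{M,\ \inf_{y\in A}\big(f(y)+d_\delta(x,y)\big)\Big\},\qquad x\in U_\delta .
\]
Then $|f_\delta|\le M$ and $f_\delta\le f$ on $A$. Appending one step to a chain shows that
\begin{equation}\label{eq:step}
|f_\delta(x)-f_\delta(x')|\le\rho(x,x')\qquad\text{if }x,x'\in U_\delta,\ \rho(x,x')\le\delta .
\end{equation}

We claim that $f_\delta\to f$ uniformly on $A$ as $\delta\downarrow0$. Otherwise there are $\kappa>0$, $\delta_k\to0$, points $x_k,y_k\in A$, and admissible chains from $y_k$ to $x_k$ of length
\[
l_k<f(x_k)-f(y_k)-\kappa\le2M.
\]
We may assume $x_k\to x$, $y_k\to y$ and $l_k\to l$. Let $\gamma_k(t)$, for $t\in[0,2M]$, be the last point of the $k$-th chain that is reached within length $t$. Then
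\[
\rho(\gamma_k(t),\gamma_k(t'))\le|t-t'|+\delta_k,\qquad\dist(\gamma_k(t),K)<\delta_k .
\]
Since $K$ is compact, a diagonal subsequence converges at all rational times to points of $K$. By the first inequality it converges uniformly to a $1$-Lipschitz curve $\gamma$ in $K$. We have $\gamma(0)=y$ and $\gamma(l)=x$, so $d(x,y)\le l\le f(x)-f(y)-\kappa$. This contradiction proves the claim. The first assertion follows with $\varphi=f_\delta|_K$.

Now let $K\subset H$ and $0<\tau<\delta/4$. Choose a finite-dimensional subspace $H_0$ whose orthogonal projection $\Pi$ satisfies $|\Pi x-x|<\tau$ on $K$. Let $\zeta$ be a smooth probability density on $H_0$ supported in $\{|z|<\tau\}$. Extend $f_\delta$ by zero and set
\[
\varphi(x):=\int_{H_0}f_\delta(\Pi x-z)\,\zeta(z)\,dz .
\]
Then $\varphi\in\cS$ and $|\varphi|\le M$. If $x\in K$, $|x'-x|<\tau$ and $|z|<\tau$, both $\Pi x-z$ and $\Pi x'-z$ lie within $3\tau$ of $x$. Hence \eqref{eq:step} gives $|\nabla\varphi(x)|\le1$ and $|\varphi(x)-f_\delta(x)|\le2\tau$. It remains to take $\delta$ small.
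\end{proof}

Applying the lemma to each component of a vector-valued map does not preserve the Lipschitz constant. The next proposition overcomes this by duality. It is stated for sequences because we will also apply it to discrete minimizers, which need not converge.

\begin{proposition}[Vector-valued approximation]\label{prop:vector}
Let $A\subset K$ be closed and non-empty, $f\in C(A;Y)$ and $L>0$. Suppose that uniformly bounded Borel maps $v_n:K\to Y$ satisfy $v_n\to f$ pointwise on $A$ and
\[
\limsup_{n\to\infty}\|v_n(x)-v_n(y)\|\le L\,d(x,y)\qquad\text{for all }x,y\in K .
\]
Then for every $\eps>0$ there is $\varphi:K\to Y$ with $\ell(\varphi)\le L+\eps$ and $\|\varphi-f\|\le\eps$ on $A$.

In particular, every $u$ with $\cE(u)<\infty$ is a uniform limit of maps $\varphi_k$ with $\ell(\varphi_k)\le\cE(u)+1/k$.
\end{proposition}

\begin{proof}
The last statement is the case $A=K$, $v_n=u$. By scaling we may assume $L=1$. For $N=1$ the claim follows from Lemma~\ref{lem:scalar}, so let $K\subset H$. The set
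\[
\mathcal C:=\{\varphi\in\cS^N:\|\varphi-f\|\le\eps\text{ on }A\}
\]
is convex, and it is non-empty by the Stone--Weierstrass theorem. By \eqref{eq:taylor} it suffices to find $\varphi\in\mathcal C$ with $\max_K\|D\varphi\|<1+\eps$. Suppose that there is none.

\textbf{Step 1: Reduction to one measure.}
The set of $h\in C(K)$ such that $h\ge\|D\varphi\|$ on $K$ for some $\varphi\in\mathcal C$ is convex. It is disjoint from the open convex set $\{h:\max_Kh<1+\eps\}$. By the Hahn--Banach and Riesz theorems, the two sets are separated by a non-zero signed measure $\nu$, whose integrals are bounded above on the second set. That set is stable under subtracting non-negative functions, so $\nu\ge0$. Normalizing $\nu(K)=1$, we obtain
\begin{equation}\label{eq:sep}
\int_K\|D\varphi\|\,d\nu\ge1+\eps\qquad\text{for all }\varphi\in\mathcal C .
\end{equation}

\textbf{Step 2: The tangential gradient.}
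Let $\mathcal V$ be the closure of the linear space $\{(\varphi|_A,\varphi,\nabla\varphi):\varphi\in\cS\}$ in $C(A)\times L^2(\nu)\times L^2(\nu;H)$. Let
\[
\mathcal Z:=\{w\in L^2(\nu;H):(0,0,w)\in\mathcal V\},
\]
and let $P$ be the orthogonal projection onto $\mathcal Z^\perp$. If $(\alpha,\beta,w)\in\mathcal V$, then $Pw$ is the unique $w'\in\mathcal Z^\perp$ with $(\alpha,\beta,w')\in\mathcal V$.

For $\chi\in\cS$, the product rule $\nabla(\chi\varphi)=\chi\nabla\varphi+\varphi\nabla\chi$ shows that $\chi\mathcal Z\subset\mathcal Z$. Multiplication by $\chi$ is self-adjoint, so it commutes with $P$. Consequently,
\[
\int\chi^2|Pw|^2\,d\nu=\int|P(\chi w)|^2\,d\nu\le\int\chi^2|w|^2\,d\nu .
\]
By density the outer inequality holds for all $\chi\in C(K)$. Thus every $w\in L^2(\nu;H)$ satisfies
\begin{equation}\label{eq:contract}
|Pw|\le|w|\qquad\nu\text{-a.e.}
\end{equation}

\textbf{Step 3: A limit map.}
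Let $\|v_n\|\le M$. By weak compactness in $L^2(\nu;Y)$ and Mazur's lemma, there are finite convex combinations $\tilde v_n$ of $\{v_k:k\ge n\}$ that converge $\nu$-a.e. Let $S$ be the Borel set of all points at which they converge, and let $v:S\to Y$ be the limit. Then $\nu(S)=1$, $A\subset S$ and $v=f$ on $A$. Moreover, $\|v\|\le M$ and $\|v(x)-v(y)\|\le d(x,y)$ for all $x,y\in S$.

By Lusin's theorem there are compact sets $A_k\subset S$ with $\nu(K\setminus A_k)\le1/k$ such that $v|_{A_k}$ is continuous. Since $A$ and $A_k$ are closed, the restriction of $v$ to $A\cup A_k$ is continuous as well.

\textbf{Step 4: The operator norm.}
Let $\xi\in\R^N$ have dual norm $\|\xi\|_*\le1$. Lemma~\ref{lem:scalar}, applied to $\xi\cdot v$ on $A\cup A_k$, gives $\varphi_k\in\cS$ with
\[
|\varphi_k|\le M\text{ and }|\nabla\varphi_k|\le1\text{ on }K,\qquad|\varphi_k-\xi\cdot v|\le1/k\text{ on }A\cup A_k .
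\]
Hence $\varphi_k\to\xi\cdot f$ in $C(A)$ and $\varphi_k\to\xi\cdot v$ in $L^2(\nu)$. A subsequence of $(\nabla\varphi_k)$ converges weakly in $L^2(\nu;H)$ to some $w_\xi$ with $|w_\xi|\le1$ a.e. As $\mathcal V$ is weakly closed, $(\xi\cdot f,\xi\cdot v,w_\xi)\in\mathcal V$.

Taking for $\xi$ multiples of the coordinate vectors, we find $W_1,\dots,W_N\in\mathcal Z^\perp$ with $(f^j,v^j,W_j)\in\mathcal V$, where superscripts denote components. For general $\xi$, the uniqueness in Step 2 gives $\sum_j\xi_jW_j=Pw_\xi$. So $|\sum_j\xi_jW_j|\le1$ a.e.\ by \eqref{eq:contract}. We use this for a countable dense set of $\xi$ in the dual unit ball. It follows that the operator $W(x):H\to Y$, $h\mapsto(\langle W_j(x),h\rangle)_j$, has norm at most $1$ for $\nu$-a.e.\ $x$.

By the definition of $\mathcal V$ there are $\Phi_k\in\cS^N$ with $\Phi_k\to f$ uniformly on $A$ and $\nabla\Phi_k^j\to W_j$ in $L^2(\nu;H)$ for each $j$. Then $\Phi_k\in\mathcal C$ for large $k$, and
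\[
\int\|D\Phi_k\|\,d\nu\longrightarrow\int\|W\|\,d\nu\le1 .
\]
This contradicts \eqref{eq:sep}.
\end{proof}

Labels that can be matched approximately can also be matched exactly.

\begin{lemma}\label{lem:exact}
Suppose that $g$ is a uniform limit on $\cO$ of maps $\varphi:K\to Y$ with $\ell(\varphi)\le L$. Then $m\le L$.
\end{lemma}

\begin{proof}
Fix $\eps>0$ and put $\eps_k:=2^{-k}\eps$. Choose $\varphi_k$ with $\ell(\varphi_k)\le L$ and $\|\varphi_k-g\|\le a(\eps_k)/2$ on $\cO$. Set $u_1:=\varphi_1$ and $u_{k+1}:=G_{\eps_k}(u_k,\varphi_{k+1})$. By Lemma~\ref{lem:glue}, \eqref{eq:El} and induction,
\[
u_k=\varphi_k\text{ on }\cO,\qquad\|u_{k+1}-u_k\|_\infty\le\eps_k,\qquad\cE(u_k)\le L\prod_{j<k}(1+\eps_j)\le Le^\eps .
\]
Thus $u_k$ converges uniformly to a map $u$ with $\cE_\cons(u)\le Le^\eps$.
\end{proof}

\subsection{Discrete to Continuum Convergence}

The graphs enter the proofs through the following estimates.

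\begin{lemma}\label{lem:discrete}\leavevmode
\begin{enumerate}
\item For $\theta\in(0,\sigma)$ there are $c,C>0$ such that, for all large $n$ and all $u$ with $E_n(u)<\infty$,
\begin{align}
\|u(x)-u(y)\|&\le Cs_nE_n(u)&&\text{if }\rho(x,y)\le cs_n,\label{eq:short}\\
\|u(x)-u(y)\|&\le\big(d(x,y)/\theta+Cs_n\big)E_n(u)&&\text{if }d(x,y)<\infty.\label{eq:long}
\end{align}
\item If $v:K\to Y$ has $\ell(v)<\infty$, then $v\circ p_n\to v$ and $\limsup_nE_n(v\circ p_n)\le\sigma\ell(v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Choose $t$ with $t\eta(t)>\theta$, and put $c:=t/2$, $C:=1/\eta(t)$ and $b_n:=ts_n-2r_n$. For large $n$, \eqref{eq:scaling} gives $b_n\ge cs_n$ and $Cs_n/b_n\le1/\theta$. If $\rho(x,y)\le b_n$, then $\rho(p_n(x),p_n(y))\le ts_n$, and (K1) yields $\|u(x)-u(y)\|\le Cs_nE_n(u)$. This proves \eqref{eq:short}. A curve of length $l$ splits into at most $l/b_n+1$ arcs of length at most $b_n$. Summing over these arcs proves \eqref{eq:long}.

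(ii) The convergence holds since $v$ is Lipschitz and $r_n\to0$. Given $L>\ell(v)$, choose $\delta>0$ such that $\|v(x)-v(y)\|\le L\rho(x,y)$ whenever $\rho(x,y)<\delta$. Such pairs contribute at most $\sigma L$ to $E_n(v\circ p_n)$. All other pairs contribute at most $\Lip(v)\sup_{t\ge\delta/s_n}t\eta(t)$, which tends to zero by (K2).
\end{proof}

\begin{lemma}[liminf inequality]\label{lem:liminf}
If $u_n\to u$ in $B(K;Y)$, then
\[
\liminf_nE_n(u_n)\ge\sigma\cE(u),\qquad\liminf_nE_{n,\cons}(u_n)\ge\sigma\cE_\cons(u).
\]
\end{lemma}

\begin{proof}
We may pass to a subsequence along which the energies in question are finite and converge to some $L<\infty$. By \eqref{eq:short},
\[
\|u(x)-u(y)\|\le2\|u_n-u\|_\infty+Cs_nE_n(u_n)\qquad\text{if }\rho(x,y)\le cs_n .
\]
The right side tends to zero, so $u$ is continuous. Letting $n\to\infty$ and then $\theta\uparrow\sigma$ in \eqref{eq:long} gives $\sigma\cE(u)\le L$.

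In the constrained case let $z\in\cO$. Since $e_n^-\to0$, there are $x_n\in\cO_n$ with $x_n\to z$ and $g_n(x_n)\to g(z)$. Hence $u(z)=\lim_nu_n(x_n)=g(z)$.
\end{proof}

\begin{lemma}[limsup inequality]\label{lem:limsup}
For every $u\in B(K;Y)$ there are sequences $w_n\to u$ and $u_n\to u$ with
\[
\limsup_nE_n(w_n)\le\sigma\cE(u),\qquad\limsup_nE_{n,\cons}(u_n)\le\max\Big\{\sigma\cE_\cons(u),\ \limsup_n\Lambda_n\Big\}.
\]
\end{lemma}

\begin{proof}
We may assume $\cE(u)<\infty$. Take $\varphi_k\to u$ from Proposition~\ref{prop:vector}. By Lemma~\ref{lem:discrete}(ii) there are $n_1<n_2<\dots$ such that, for $n\ge n_k$,
\[
\|\varphi_k\circ p_n-\varphi_k\|_\infty\le1/k,\qquad E_n(\varphi_k\circ p_n)\le\sigma(\cE(u)+2/k).
\]
Setting $w_n:=\varphi_k\circ p_n$ for $n_k\le n<n_{k+1}$ proves the first claim.

For the second we may also assume $u=g$ on $\cO$. Since $u$ is uniformly continuous and $e_n^+\to0$,
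\begin{equation}\label{eq:delta}
\delta_n:=\max_{\cO_n}\|w_n-g_n\|\longrightarrow0 .
\end{equation}
Define $\eps_n\to0$ by $a(\eps_n)=\delta_n+1/n$. Let $v_n$ minimize $E_{n,\cons}$, and set $u_n:=G_{\eps_n}(w_n,v_n)$. By Lemma~\ref{lem:glue} we have $u_n\to u$, $u_n=g_n$ on $\cO_n$, and
\[
E_n(u_n)\le(1+\eps_n)\max\{E_n(w_n),\Lambda_n\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gamma}]
Since $E_{n,\cons}\ge\Lambda_n$, the last two lemmas give (i), (ii) and the sufficiency in (iii). Conversely, if $E_{n,\cons}\Gto\sigma\cE_\cons$, a recovery sequence for any $u$ shows that $\limsup_n\Lambda_n\le\sigma\cE_\cons(u)$. Now take the infimum over $u$.
\end{proof}

\begin{remark}[The tail condition]
Condition (K2) cannot be weakened. Suppose $t_n\to\infty$ and $t_n\eta(t_n)\ge\tau>0$. For $K=K_n=\{0,1\}$ and $s_n=1/t_n$ one has $E_n(u)\ge\tau\|u(1)-u(0)\|$, whereas $\cE=0$.
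\end{remark}

\subsection{The Constant Generated by the Labels}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
(i) Let $L<\infty$ satisfy $\liminf_n\Lambda_n<\sigma L$. Along a subsequence there are $v_n$ with $E_{n,\cons}(v_n)\le\sigma L$. Fix $\eps>0$. The maps $g_n$ are uniformly bounded because $e_n^+\to0$, so we can choose $R>0$ with $\|g_n\|\le Ra(\eps)$ for all $n$. By Lemma~\ref{lem:glue}, the Borel maps $\hat v_n:=R\,G_\eps(0,v_n/R)$ satisfy
\[
\|\hat v_n\|_\infty\le R\eps,\qquad E_{n,\cons}(\hat v_n)\le(1+\eps)\sigma L .
\]
From $e_n^-=o(s_n)$ and \eqref{eq:short} we get $\hat v_n\to g$ on $\cO$. From \eqref{eq:long} we get
\[
\limsup_n\|\hat v_n(x)-\hat v_n(y)\|\le(1+\eps)L\,d(x,y).
\]
Proposition~\ref{prop:vector} with $A=\cO$ and Lemma~\ref{lem:exact} now give $m\le(1+\eps)L+\eps$. Letting $\eps\downarrow0$ shows $m\le L$.

(ii) Let $\max\{m,\lambda(g)\}<L<\infty$. We first extend $g$ with local Lipschitz constant close to $L$. There are a finite open cover $U_1,\dots,U_J$ of $K$ and $L$-Lipschitz maps $h_j:U_j\to Y$ with $h_j=g$ on $\cO\cap U_j$; on $K\setminus\cO$ one may use the zero map. Fix a Lipschitz partition of unity $(\chi_j)$ on $K$ with $\operatorname{supp}\chi_j\subset U_j$.

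Let $\eps>0$. Since $m<L$, Proposition~\ref{prop:vector} provides $\varphi$ with $\ell(\varphi)<L$ and $\|\varphi-g\|\le a(\eps)$ on $\cO$. Put
\[
v_j:=G_\eps(\varphi,h_j)\ \text{ on }U_j,\qquad v:=\sum_j\chi_jv_j .
\]
Then $v=g$ on $\cO$. If $\rho(x,y)$ is sufficiently small, each index with $\chi_j(x)+\chi_j(y)>0$ satisfies $x,y\in U_j$. Summing over these indices,
\[
v(x)-v(y)=\sum_j\chi_j(x)\big(v_j(x)-v_j(y)\big)+\sum_j\big(\chi_j(x)-\chi_j(y)\big)\big(v_j(y)-\varphi(y)\big).
\]
Lemma~\ref{lem:glue} therefore gives $\ell(v)\le(1+\eps)L+\eps\sum_j\Lip(\chi_j)$.

On $\cO_n$ we have $\|g_n-v\|\le(1+\Lip(v))e_n^+$. Testing with the graph function that equals $g_n$ on $\cO_n$ and $v$ on $K_n\setminus\cO_n$, we find
\[
\Lambda_n\le E_n(v\circ p_n)+2\eta(0)(1+\Lip(v))\,e_n^+/s_n .
\]
By Lemma~\ref{lem:discrete}(ii), $\limsup_n\Lambda_n\le\sigma\ell(v)$. The partition of unity does not depend on $\eps$, so letting $\eps\downarrow0$ gives $\limsup_n\Lambda_n\le\sigma L$.

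(iii) Lebesgue's number lemma shows $\ell(g)\le\lambda(g)$. If $L>\ell(g)$, then $g$ is $L$-Lipschitz on the intersection of $\cO$ with any small ball. By (A), the theorem of McShane or of Kirszbraun applies, and so $\lambda(g)\le L$.

Suppose $\ell(g)>0$. Choose $x_n\ne y_n$ in $\cO$ with $\rho(x_n,y_n)\to0$ and
\[
q_n:=\|g(x_n)-g(y_n)\|/\rho(x_n,y_n)\longrightarrow\ell(g).
\]
Choose $t_n>0$ with $t_n\eta(t_n)\to\sigma$. Since $\eta$ is bounded, $t_n$ stays away from zero, and $s_n:=\rho(x_n,y_n)/t_n\to0$. By compactness there are finite sets $\cO_n\subset\cO$ containing $x_n,y_n$ such that $g_n:=g|_{\cO_n}$ has $e_n^-\le s_n^2$. There are also finite sets $K_n\supset\cO_n$ with $r_n\le s_n^2$. The pair $x_n,y_n$ shows that $\Lambda_n\ge t_n\eta(t_n)q_n\to\sigma\ell(g)$. Together with (i) and (ii) this proves the claim. If $\ell(g)=0$, take $s_n=1/n$ and omit the points $x_n,y_n$.

The final statement follows from (ii), (iii) and Theorem~\ref{thm:gamma}(iii).
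\end{proof}

We can locate the points that are responsible for an additional constant. Call $K$ \emph{asymptotically convex at $z$} if for every $q>1$ one has $d(x,y)\le q\rho(x,y)$ for all $x,y$ in some neighbourhood of $z$.

\begin{proposition}\label{prop:convex}\leavevmode
\begin{enumerate}
\item If $K$ is asymptotically convex at every accumulation point of $\cO$, then $\lambda(g)\le m$.
\item If $K$ is not asymptotically convex at $z$, there are a closed set $\cO$ with $z$ as its only accumulation point and a Lipschitz function $g:\cO\to\R$ with $m<\ell(g)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $\cE_\cons(u)<L<\infty$. Then $u$ is $L$-Lipschitz near each accumulation point of $\cO$. Near an isolated point of $\cO$, a constant map extends $g$.

(ii) There are $q\in(1,2]$ and $x_k\ne y_k$ tending to $z$ with $d(x_k,y_k)\ge q\rho(x_k,y_k)$. Put $\bar d:=\min\{d,2\rho\}$. We may arrange that
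\[
q\rho(x_k,y_k)=\alpha_k+\beta_k,\qquad0\le\alpha_k\le\bar d(x_k,z),\qquad0\le\beta_k\le\bar d(y_k,z).
\]
Indeed, if points $x\ne z$ with $d(x,z)\ge q\rho(x,z)$ accumulate at $z$, we choose $x_k$ among them and take $y_k=z$, $\beta_k=0$. Otherwise $\bar d(\cdot,z)=d(\cdot,z)$ near $z$, and the triangle inequality for $d$ provides $\alpha_k,\beta_k$ for large $k$.

Assign the values $g(z):=0$, $g(x_k):=\alpha_k$ and $g(y_k):=-\beta_k$. Then $|g(x)-g(x')|\le\bar d(x,x')$ on each set $\{x_k,y_k,z\}$. Fix $q'\in(1,q)$. For $x\in\{x_k,y_k\}\setminus\{z\}$, lower semicontinuity gives
\[
\liminf_{x'\to z}q'\bar d(x,x')\ge q'\bar d(x,z)>|g(x)| .
\]
Since $\alpha_k,\beta_k\to0$, we can therefore select inductively a subsequence of pairs that share no point except possibly $z$, such that $|g(x)-g(x')|\le q'\bar d(x,x')$ on $\cO:=\{z\}\cup\bigcup_k\{x_k,y_k\}$. Then $g$ is well defined and Lipschitz, and $\ell(g)\ge q$. Lemmas~\ref{lem:scalar} and~\ref{lem:exact} give $m\le q'$.
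\end{proof}

\subsection{The Role of the Ambient Geometry}

Kakutani's theorem \cite{Kak} states that a three-dimensional real normed space is Euclidean if each of its two-dimensional subspaces is the range of a linear projection of norm one. We construct such a projection from a recovery sequence.

\begin{proof}[Proof of Theorem~\ref{thm:hilbert}]
The parallelogram law fails in $X$, hence in some three-dimensional subspace $X_0$. Let $Y\subset X_0$ be a two-dimensional subspace onto which $X_0$ has no projection of norm one. Let $B$ be the closed unit ball of $Y$, fix a unit vector $e\in X_0\setminus Y$, and set
\[
K:=\big\{y+te:y\in B,\ t\in\{0,1,\tfrac12,\tfrac13,\dots\}\big\},\qquad u(y+te):=y .
\]
The coordinate $t$ is constant along curves in $K$, so $\cE(u)=1$. Suppose that $u_n\to u$ and $\limsup_nE_n(u_n)\le\sigma$.

Put $h_n:=s_n^{2/3}$. For large $n$, every point of the convex slab $S_n:=B+[0,h_n]e$ lies within $h_n^2$ of $K$, hence within $r_n+h_n^2=o(s_n)$ of $K_n$. Extend $p_n$, and with it $u_n=u_n\circ p_n$, to $S_n$. The proof of Lemma~\ref{lem:discrete}(i), applied to segments in $S_n$, gives for every $\theta\in(0,\sigma)$ and large $n$
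\begin{equation}\label{eq:slab}
\|u_n(x)-u_n(x')\|\le\big(\|x-x'\|/\theta+Cs_n\big)E_n(u_n),\qquad x,x'\in S_n .
\end{equation}

Let $Q:=\frac12B$ and normalize Lebesgue measure on $Y$ so that $Q$ has measure one. Define
\[
c_n:=\frac1{h_n}\int_Q\big(u_n(y+h_ne)-u_n(y)\big)\,dy\in Y .
\]
For fixed $w\in Y$ and large $n$ we have $Q-h_nw\subset B$ and
\[
c_n+\frac1{h_n}\int_Q\big(u_n(y)-u_n(y-h_nw)\big)\,dy=\frac1{h_n}\int_Q\big(u_n(y+h_ne)-u_n(y-h_nw)\big)\,dy .
\]
The symmetric difference of $Q$ and $Q-h_nw$ has measure $O(h_n)$. Writing $u_n=u+(u_n-u)$, we see that the second term on the left is $w+O(\|u_n-u\|_\infty)$. We bound the right side by \eqref{eq:slab} and use $s_n/h_n\to0$ to obtain
\[
\limsup_n\|c_n+w\|\le\|e+w\| .
\]
Thus $(c_n)$ has a cluster point $c_*$, and $\|c_*+w\|\le\|e+w\|$ for all $w\in Y$. By homogeneity, $w+te\mapsto w+tc_*$ is a projection of norm one from $X_0$ onto $Y$. This contradicts the choice of $Y$.
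\end{proof}

\begin{remark}[Riemannian manifolds]
Assumption (A) is used only for Proposition~\ref{prop:vector} and for the identity $\lambda(g)=\ell(g)$. These statements depend on $\rho$ only through the topology and through $d$, $\ell$ and $\lambda$. None of these changes if $\rho$ is replaced by a metric $\rho'$ with $\rho'/\rho\to1$ uniformly as $\rho\to0$. By Nash's isometric embedding theorem, Theorems~\ref{thm:gamma}--\ref{thm:compact} therefore hold for all $N$ on compact subsets of smooth connected Riemannian manifolds, with $\rho$ the Riemannian distance.
\end{remark}

\section{Compactness}\label{sec:compact}

So far, points that are close in $K$ were allowed to be far apart intrinsically. We now show that this is the only obstruction to the compactness of bounded sequences.

\begin{proof}[Proof of Theorem~\ref{thm:compact}]
(i) Assume \eqref{eq:C} and let $(u_n)$ be bounded with bounded energy. By \eqref{eq:long} there is $C'>0$ such that, for large $n$,
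\[
\|u_n(x)-u_n(y)\|\le C'\big(\omega(\rho(x,y))+s_n\big)\qquad\text{for all }x,y\in K .
\]
Every subsequence has a further subsequence that converges on a countable dense subset of $K$. By the estimate, it is uniformly Cauchy.

If \eqref{eq:C} fails, there are $b>0$ and points with $\rho(x_k,y_k)\to0$ and $d(x_k,y_k)\ge b$. Lemma~\ref{lem:scalar} with $A=\{x_k,y_k\}$ yields functions with
\[
|\varphi_k|\le b,\qquad\ell(\varphi_k)\le1,\qquad\varphi_k(y_k)-\varphi_k(x_k)\ge b/2 .
\]
We regard them as $Y$-valued by multiplying with a unit vector. By Lemma~\ref{lem:discrete}(ii) there are $n_1<n_2<\dots$ such that $u_{n_k}:=\varphi_k\circ p_{n_k}$ satisfies $E_{n_k}(u_{n_k})\le2\sigma$ and $\|u_{n_k}-\varphi_k\|_\infty\le1/k$. Put $u_n:=0$ for all other $n$. A cluster point of $(u_{n_k})$ would be uniformly continuous by Lemma~\ref{lem:liminf}. This is incompatible with $\varphi_k(y_k)-\varphi_k(x_k)\ge b/2$.

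(ii) By \eqref{eq:C}, the classes $\{y:d(x,y)<\infty\}$ are open. Since $K$ is connected, $d$ is finite. It is then continuous by \eqref{eq:C}, and hence bounded. The maps $g_n$ are uniformly bounded, so \eqref{eq:long} shows that every sequence with $\limsup_nE_{n,\cons}(u_n)<\infty$ is bounded. By (i) it is relatively compact.

Applying this and Lemma~\ref{lem:liminf} to minimizers along a subsequence gives $\liminf_n\Lambda_n\ge\sigma m$. Now let $\Lambda_n\to\Lambda<\infty$. Almost minimizing sequences are relatively compact, and their cluster points lie in $M_\Lambda$ by Lemma~\ref{lem:liminf}. By Lemma~\ref{lem:limsup}, every $u\in M_\Lambda$ is the limit of such a sequence.

Let $N=1$, where we may assume $\|\cdot\|=|\cdot|$. We have just shown that the minimizers of $E_{n,\cons}$ eventually lie in any given neighbourhood of $M_\Lambda$. This set is compact by the Arzel\`a--Ascoli theorem. It therefore remains to approximate each $u\in M_\Lambda$ by exact minimizers.

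There are $w_n\to u$ with $E_n(w_n)\le\Lambda_n$ for large $n$. If $\Lambda=0$, then $u$ is constant and we take $w_n=u$. If $\Lambda>0$, we multiply the sequence $w_n$ of Lemma~\ref{lem:limsup} by $\Lambda_n/\max\{\Lambda_n,E_n(w_n)\}$, which tends to $1$. Define $\delta_n\to0$ as in \eqref{eq:delta}, let $v_n$ minimize $E_{n,\cons}$, and put
\[
u_n:=\min\big\{\max\{v_n,w_n-\delta_n\},\,w_n+\delta_n\big\}.
\]
Then $u_n\to u$, $u_n=g_n$ on $\cO_n$, and $E_n(u_n)\le\max\{E_n(v_n),E_n(w_n)\}=\Lambda_n$.

(iii) Combine (ii) with Theorem~\ref{thm:constant}(ii).
\end{proof}

\section{Application to Euclidean Domains}\label{sec:domains}

Let $\Omega\subset\R^D$ be a bounded domain and $K=\overline\Omega$. We use the standard fact that $u\in L^\infty(\Omega;Y)$ has $\cF(u)\le L$ if and only if it has a representative that is $L$-Lipschitz for $d_\Omega$. Since $d\le d_\Omega$, this gives $\cF\le\cE$. Put
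\[
\omega_\Omega(\delta):=\sup\{d_\Omega(x,y):x,y\in\Omega,\ |x-y|\le\delta\}.
\]
Lower semicontinuity of $d$ yields $\omega(\delta)\le\omega_\Omega(2\delta)$. Thus $\omega_\Omega(\delta)\to0$ implies \eqref{eq:C}.

\subsection{Relation to the Supremum Norm of the Gradient}

\begin{proof}[Proof of Theorem~\ref{thm:domains}]
(i) Every Voronoi cell meets $\Omega$ in a set of positive measure. A graph function is therefore determined by its class in $L^\infty(\Omega;Y)$ and has the same norm in both spaces. It suffices to show that a sequence with bounded energy which converges in $L^\infty$ also converges uniformly on $K$.

Let $x\in K$ and let $n,k$ be large. There is $y\in\Omega$ with $|x-y|\le c\min\{s_n,s_k\}$ and $\|u_n(y)-u_k(y)\|\le\|u_n-u_k\|_{L^\infty}$. By \eqref{eq:short},
\[
\|u_n(x)-u_k(x)\|\le\|u_n-u_k\|_{L^\infty}+Cs_nE_n(u_n)+Cs_kE_k(u_k).
\]
So the sequence is uniformly Cauchy.

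(ii) Assume \eqref{eq:C} and $d=d_\Omega$ on $\Omega\times\Omega$, and let $\cF(u)=L<\infty$. Then $\|u(x)-u(y)\|\le L\,d(x,y)$ on $\Omega$. By \eqref{eq:C}, $u$ extends continuously to $K$ and the inequality persists. Hence $\cE(u)\le L$.

Conversely, let $\cE=\cF$. As before, we regard scalar functions as $Y$-valued. For $x\in\Omega$ and $R>0$, the function $u=\min\{d_\Omega(x,\cdot),R\}$ has $\cE(u)=\cF(u)\le1$. Letting $R\to\infty$ gives $d_\Omega\le d$ on $\Omega\times\Omega$.

It remains to show that $\omega_\Omega(\delta)\to0$. We use the argument known in topology as Efremovich's lemma. Suppose that $|x_k-y_k|\to0$ and $d_\Omega(x_k,y_k)\ge3b>0$. By Ramsey's theorem there is an infinite index set $I$ on which each of the statements
\[
d_\Omega(x_j,y_k)<b,\qquad d_\Omega(y_j,x_k)<b
\]
holds either for all $j<k$ or for no $j<k$. If the first one holds, then for $i<j<k$ in $I$
\[
d_\Omega(x_j,y_j)\le d_\Omega(x_j,y_k)+d_\Omega(y_k,x_i)+d_\Omega(x_i,y_j)<3b,
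\]
which is impossible. The second one is excluded symmetrically. Hence the function $u:=\min\{b,\inf_{j\in I}d_\Omega(x_j,\cdot)\}$ satisfies $u(x_k)=0$ and $u(y_k)=b$ for $k\in I$. It has $\cF(u)\le1$ but no continuous extension to $K$. So $\cE(u)=\infty$, a contradiction.

(iii) Under \eqref{eq:RB}, every $u$ with $\cF(u)<\infty$ extends continuously to $K$ with $\ell(u)\le\cF(u)$. Then \eqref{eq:El} gives $\cE=\cF$.

Now let $\Omega$ have continuous boundary. For every $z\in K$ there are an open neighbourhood $U$ and a vector $\xi$ such that
\[
x+t\xi\in\Omega\qquad\text{for all }x\in K\cap U,\ t\in(0,1].
\]
At boundary points take a short vector pointing vertically into the subgraph, and at interior points take $\xi=0$. Fix $t$. If $x,x'\in\Omega$ are close enough to $z$, the polygonal path through $x$, $x+t\xi$, $x'+t\xi$, $x'$ lies in $\Omega$, since its middle segment is close to $z+t\xi\in\Omega$. Its length is $2t|\xi|+|x-x'|$. As $t$ was arbitrary,
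\begin{equation}\label{eq:junction}
d_\Omega(x,x')\to0\qquad\text{as }x,x'\to z\text{ within }\Omega .
\end{equation}
Compactness of $K$ gives $\omega_\Omega(\delta)\to0$, and hence \eqref{eq:C}.

Finally, let $\gamma$ be a rectifiable curve in $K$ joining $x,y\in\Omega$. Split it into finitely many arcs $\gamma_i$, each contained in one neighbourhood as above with vector $\xi_i$. The translates $\gamma_i+t\xi_i$ lie in $\Omega$ and have the same total length as $\gamma$. By \eqref{eq:junction}, consecutive translates can be joined to each other, and the outer ones to $x$ and $y$, by curves in $\Omega$ whose lengths vanish as $t\downarrow0$. Thus $d_\Omega(x,y)\le d(x,y)$.
\end{proof}

\subsection{Re-entrant Corners}

\begin{remark}[The role of condition \eqref{eq:RB}]\label{rem:RB}
Under the hypotheses of Theorem~\ref{thm:RB} we have $e_n^\pm=o(s_n)$ and $m<\infty$. By lower semicontinuity of $d$, the set $\overline\Omega$ is asymptotically convex everywhere, so $\lambda(g)\le m$ by Proposition~\ref{prop:convex}(i). Theorem~\ref{thm:RB} thus follows from Theorems~\ref{thm:gamma}--\ref{thm:domains}.

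Conversely, suppose that the $\Gamma$-convergence in Theorem~\ref{thm:RB} holds on a bounded domain $\Omega$ for all labels and discretizations admitted there. Taking a single interior label with an arbitrary value shows that $\cE=\cF$, so $d=d_\Omega$ on $\Omega\times\Omega$. By Proposition~\ref{prop:convex}(ii) and Theorem~\ref{thm:constant}(iii), $\overline\Omega$ is asymptotically convex everywhere. By compactness, \eqref{eq:RB} holds.
\end{remark}

The additional constant is not confined to specially chosen graphs. The next example uses the L-shaped domain and a test function from \cite[Sec.~3.1]{RB}.

\begin{example}
Let $N=1$ and $\Omega=(-1,1)^2\setminus([0,1]\times[-1,0])$, so that $\cE=\cF$. Label the two sides at the re-entrant corner with an affine function:
\[
\cO=([0,1]\times\{0\})\cup(\{0\}\times[-1,0]),\qquad g(x)=x_1+x_2 .
\]
The function $\max\{x_1,0\}+\min\{x_2,0\}$ extends $g$ and has energy $1$. Since $g$ has slope $1$ along $\cO$, we get $m=1$. Clearly $\lambda(g)\le\sqrt2$.

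Consider any discretization with $e_n^\pm=o(s_n)$, and let $0<t<t'$. The points $(ts_n/\sqrt2,0)$ and $(0,-ts_n/\sqrt2)$ have distance $ts_n$, and their labels differ by $\sqrt2\,ts_n$. Approximating them by points of $\cO_n$ gives $\liminf_n\Lambda_n\ge\sqrt2\,t\,\eta(t')$. Let $t\uparrow t'$ and take the supremum over $t'$. Together with Theorem~\ref{thm:constant}(ii) this shows $\Lambda_n\to\sqrt2\,\sigma$, and so
\[
E_{n,\cons}\Gto\sigma\max\{\cE_\cons,\sqrt2\}.
\]
By Theorem~\ref{thm:compact}(ii), the function $x_1+x_2$ is a uniform limit of exact discrete minimizers, although it does not minimize $\|\nabla u\|_{L^\infty}$ among the extensions of $g$.
\end{example}

\section{Conclusion and Future Work}

We identified the variational limit of Lipschitz learning on compact metric spaces and, for vector-valued labels, on compact subsets of Hilbert spaces and Riemannian manifolds. The geometry of the set enters in three separate ways. Continuity of the intrinsic distance decides compactness. On a domain with this property, the equality $d=d_\Omega$ decides whether the limit is the supremum norm of the gradient. Asymptotic convexity at the accumulation points of the labels rules out an additional constant, and wherever it fails such a constant can be produced.

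Three questions remain open. The vector-valued approximation is obtained by duality and gives no rate, so an explicit construction would be useful. Theorem~\ref{thm:hilbert} shows that the vector-valued limit is not intrinsic in other ambient geometries, but it does not say what replaces it. Finally, kernels violating (K2) retain long edges in the limit, and we have not determined the resulting non-local functional.

\end{document}
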